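# A Counting Proof for the Capacity Region of Bipartite and Tripartite Entanglement Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a quantum switch that delivers Bell pairs and three-qubit GHZ states to $k\ge3$ users over identical links, with one memory per link. For a three-parameter class of randomized policies, Vardoyan, Nain, Guha and Towsley showed that two lines form a tight upper boundary of the capacity region. We give a short proof of their theorem that does not solve the underlying Markov chain. One line says that the switch cannot use more qubits than it receives. The other says that the fractions of time spent in its three states add up to one. The same count identifies the optimal policies and the gain over time division multiplexing. It also proves the version with exponentially distributed storage cut-off times.

## 1 Introduction

A quantum switch turns entanglement between itself and its users into entanglement among the users. A Bell-state measurement (BSM) on two of its qubits serves a pair of users, and a Greenberger–Horne–Zeilinger (GHZ) measurement on three serves a triple. The two services draw on the same supply of qubits, so their rates $C_2$ and $C_3$ must be traded against each other.

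Vardoyan, Nain, Guha and Towsley [1] determined this trade-off for $k\ge 3$ identical links, one memory per link, and the randomized policies described in Section 4.1. Their main theorem, Claim 2 of [1], bounds the achievable rates by two lines and asserts that the bound is tight. Their proof solves for the stationary distribution of a Markov chain and writes both rates as rational functions of three policy parameters. It then optimizes a slope and a distance to locate the corner of the region. The check that these rational functions satisfy the two inequalities is left to the reader.

We obtain the theorem from four linear relations, each of which counts one kind of event. Each inequality follows by a single substitution, and the terms dropped along the way show which policies attain it. No formula for the stationary distribution is needed, and no rational function is optimized. We do not treat the switch with two memories per link, whose region is studied numerically in [1].

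Section 2 discusses earlier work and Section 3 gives the model. Section 4 proves the theorem and its companion claims. Section 5 adds decoherence, and Section 6 concludes.

## 2 Background and Related Work

The continuous-time Markov chain (CTMC) model of a switch comes from [2], where only Bell pairs are served. The mixed model, its policies, and the results we reprove are from [1], and we know of no other proof of them. From [1] we also keep the idea of proving tightness by moving one policy parameter continuously. Later work on switch capacity includes a convex-analytic method for calculating regions with mixed-partite traffic [3], and a scheduling analysis based on Markov decision processes [4].

The closest precedent for our argument is Proposition 5.1 of Nain, Vardoyan, Guha and Towsley [5]. They find the capacity of an infinite-memory switch serving a single type of state by setting the mean drift of the number of stored qubits to zero. Our relation (4) is that idea with discarded qubits included.

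More generally, describing achievable performance through linear conservation laws is the achievable region method of queueing theory; see Coffman and Mitrani [6] and Bertsimas, Paschalidis and Tsitsiklis [7]. Reading a randomized policy off prescribed flows, as we do in Claim 4, is standard in the linear programming treatment of Markov decision processes [8]. Our contribution is the choice of relations that settles this model. The proofs use no result from these papers.

## 3 System Description and Assumptions

The switch has $k\ge3$ links, one for each user. The links generate Bell pairs according to independent Poisson processes of rate $\mu>0$. Each generation brings one qubit to the switch, and we call it an *arrival*. The switch can store one qubit per link. A link is *occupied* if it has a stored qubit and *free* otherwise.

A BSM consumes qubits from two distinct links, and a GHZ measurement consumes qubits from three. Measurements are instantaneous and never fail, and every pair or triple of users accepts service. Until Section 5, stored qubits do not expire.

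For a given policy, the capacities $C_2$ and $C_3$ are the steady-state rates of BSMs and GHZ measurements. We say that the policy *achieves* the point $(C_3,C_2)$. Let $C_2^*$ and $C_3^*$ be the largest values of the two capacities over the policies defined below. Time division multiplexing (TDM) shares time between a policy achieving $(0,C_2^*)$ and one achieving $(C_3^*,0)$. The line through these points is the *TDM line*.

## 4 System with One Memory per Link

### 4.1 Description

A policy is a triple $(r_1,r_2,r_3)\in[0,1]^3$, and we write $\bar r=1-r$. The state of the CTMC is the number of stored qubits. Our states $0,1,2$ are called $(0,0),(1,0),(1,1)$ in [1]. The table lists every event, including those that leave the state unchanged.

| State | Arrival link | Action | Rate | Qubits removed | Next state |
|:-:|:-:|:-:|:-:|:-:|:-:|
| 0 | free | store | $k\mu$ | 0 | 1 |
| 1 | free | BSM | $(k-1)\mu r_1$ | 2 | 0 |
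| 1 | free | store | $(k-1)\mu\bar r_1$ | 0 | 2 |
| 1 | occupied | discard | $\mu$ | 1 | 1 |
| 2 | free | GHZ | $(k-2)\mu r_2$ | 3 | 0 |
| 2 | free | BSM | $(k-2)\mu\bar r_2$ | 2 | 1 |
| 2 | occupied | BSM | $2\mu r_3$ | 2 | 1 |
| 2 | occupied | discard | $2\mu\bar r_3$ | 1 | 2 |

State 1 can be reached from every state, so each policy has a unique stationary distribution $(\pi_0,\pi_1,\pi_2)$. As the solution of a nonsingular linear system, it depends continuously on the policy. So do the capacities

$$
C_2=(k-1)\mu r_1\pi_1+\big((k-2)\bar r_2+2r_3\big)\mu\pi_2,
\qquad
C_3=(k-2)\mu r_2\pi_2 .
$$

### 4.2 Analysis

In steady state, each state is entered as often as it is left, and qubits are removed as fast as they arrive. This gives four relations:

$$(k-1)\mu\pi_1=C_2+C_3, \tag{1}$$

$$k\mu\pi_0=C_3+(k-1)\mu r_1\pi_1, \tag{2}$$

$$(k-2)\mu\pi_2=C_3+(k-2)\mu\bar r_2\pi_2, \tag{3}$$

$$k\mu=2C_2+3C_3+\mu\pi_1+2\mu\bar r_3\pi_2. \tag{4}$$

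Relation (1) counts departures from state 1. Each is either a measurement or an entry into state 2, and each visit to state 2 ends with a measurement. There are no other measurements. Relation (2) is the balance at state 0. Relation (3) splits the arrivals on free links in state 2 according to the action taken. Relation (4) says that every arriving qubit is measured or discarded.

Drop the last term of (4) and substitute $\pi_1$ from (1):

$$
2C_2+3C_3+\frac{C_2+C_3}{k-1}\le k\mu,
\qquad\text{with equality if }\bar r_3\pi_2=0. \tag{5}
$$

Drop the last terms of (2) and (3), and substitute (1)–(3) into $\pi_0+\pi_1+\pi_2=1$:

$$
\frac{C_3}{k}+\frac{C_2+C_3}{k-1}+\frac{C_3}{k-2}\le\mu,
\qquad\text{with equality if }r_1=0,\ r_2=1. \tag{6}
$$

These are the two bounds of the theorem. Claims 1–3 below, numbered as in [1], follow from their equality cases.

**Claim 1.** *The largest capacities are given by*

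$$
\frac{\mu}{C_2^*}=\frac1k+\frac1{k-1},
\qquad
\frac{\mu}{C_3^*}=\frac1k+\frac1{k-1}+\frac1{k-2}.
$$

*All policies $(r_1,0,1)$ and $(1,r_2,r_3)$ achieve $(0,C_2^*)$, and the policy $(0,1,0)$ achieves $(C_3^*,0)$.*

*Proof.* The stated values are upper bounds, by (5) with $C_3\ge0$ and (6) with $C_2\ge0$. The policies $(r_1,0,1)$ have $C_3=0$ and equality in (5). So do the policies with $r_1=1$, for which $\pi_2=0$. The policy $(0,1,0)$ has $C_2=0$ and equality in (6). ∎

Write $O=(0,0)$, $A=(0,C_2^*)$ and $Z=(C_3^*,0)$. Let $V=(\hat C_3,\hat C_2)$ be the point achieved by $(0,1,1)$. Under this policy the chain is irreducible, so both coordinates of $V=\mu\pi_2\,(k-2,\,2)$ are positive.

**Claim 2 (main theorem).** *For every policy $(r_1,r_2,r_3)$, the capacities are nonnegative and satisfy*

$$
C_2\le-\frac{3k-2}{2k-1}\,C_3+\frac{\mu k(k-1)}{2k-1}, \tag{7}
$$

$$
C_2\le-\frac{k(k-2)+2(k-1)^2}{k(k-2)}\,C_3+\mu(k-1). \tag{8}
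$$

*These constraints define the quadrilateral $OAVZ$. They are tight: every point of the sides $AV$ and $VZ$ is achieved. Moreover, $V$ is the unique achievable point farthest above the TDM line.*

*Proof.* Inequalities (7) and (8) are (5) and (6) solved for $C_2$.

The policies $(r_1,1,1)$ give equality in (5). As $r_1$ falls from 1 to 0, their point moves continuously along that line from $A$ to $V$, so it covers $AV$. The policies $(0,1,r_3)$ give equality in (6). As $r_3$ falls from 1 to 0, their point likewise covers $VZ$. Each of $O,A,V,Z$ satisfies all four constraints and lies on two of the four distinct constraint lines, so these points are the vertices of the region defined by the constraints.

The signed distance above the TDM line is a positive multiple of the affine function

$$g(C_3,C_2)=\frac{C_3}{C_3^*}+\frac{C_2}{C_2^*}-1 .$$

Equality in (6) at $V$ reads $\hat C_3/C_3^*+\hat C_2/((k-1)\mu)=1$. Hence

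$$
g(V)=\hat C_2\left(\frac1{C_2^*}-\frac1{(k-1)\mu}\right)=\frac{\hat C_2}{k\mu}>0. \tag{9}
$$

Since $g(A)=g(Z)=0$ and $g(O)=-1$, the maximum of $g$ on the quadrilateral is attained only at $V$. ∎

**Claim 3.** *The triangle $AVZ$ above the TDM line makes up the fraction*

$$\frac{2(k-1)}{k(3k-2)}$$

*of the area of $OAVZ$. In particular, this relative gain over TDM tends to zero as $k\to\infty$.*

*Proof.* Putting $\hat C_3=(k-2)\hat C_2/2$ into the equality case of (7), and using (9), gives

$$g(V)=\frac{\hat C_2}{k\mu}=\frac{2(k-1)}{3k^2-4k+2}.$$

The triangles $AVZ$ and $AOZ$ share the base $AZ$, and their heights are in the ratio $g(V):1$. The required fraction is therefore $g(V)/(1+g(V))$. ∎

Every point of the triangle can be reached by sharing time among its corners. The next claim, which is not needed above, shows that a single policy suffices.

**Claim 4.** *Every point of the triangle $AVZ$ is achieved by a policy with $r_1=0$.*

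*Proof.* For a point $(x,y)$ of the triangle, set

$$p_0=\frac{x}{k\mu},\qquad p_1=\frac{x+y}{(k-1)\mu},\qquad p_2=1-p_0-p_1 .$$

We seek $r_2,r_3\in[0,1]$ such that

$$x=(k-2)r_2\,\mu p_2,\qquad x+y=(k-2+2r_3)\,\mu p_2. \tag{10}$$

They exist exactly when $0\le x\le(k-2)\mu p_2\le x+y\le k\mu p_2$. These inequalities are affine in $(x,y)$, so it is enough to solve (10) at the three corners. Each corner is achieved by a policy with $r_1=0$. For that policy, (1) and (2) give $p=\pi$, and (10) follows from the definition of the capacities.

Thus (10) can be solved at every point of the triangle. Its two equations say that the probability vector $p$ satisfies the balance equations of the policy $(0,r_2,r_3)$ at states 0 and 2, and hence also at state 1. So $p=\pi$, and by (10) this policy achieves $(x,y)$. ∎

## 5 Adding Decoherence and Storage Cut-Off Times

As in [1], let each stored qubit now expire at rate $\alpha\ge0$. This adds a transition $1\to0$ of rate $\alpha$ and a transition $2\to1$ of rate $2\alpha$. All notation in this section refers to the new chain. The following result is stated in [1] without a separate proof.

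**Claim 5.** *For every $\alpha\ge0$, Claim 2 holds with (7) and (8) replaced by*

$$
C_2\le-\frac{\mu(3k-2)(\alpha+(k-2)\mu)+2\alpha^2}{\mu(k-2)((2k-1)\mu+\alpha)}\,C_3+\frac{k(k-1)\mu^2}{(2k-1)\mu+\alpha}, \tag{11}
$$

$$
C_2\le-\frac{2(k-1)^2\mu^2+(k\mu+\alpha)((k-2)\mu+2\alpha)}{\mu(k-2)(k\mu+\alpha)}\,C_3+\frac{k(k-1)\mu^2}{k\mu+\alpha}. \tag{12}
$$

*Every policy with $r_1=1$ maximizes $C_2$, and the policy $(0,1,0)$ maximizes $C_3$.*

*Proof.* Relation (3) is unchanged. Counting expirations as well, (1), (2) and (4) become

$$
\begin{aligned}
(k-1)\mu\pi_1&=C_2+C_3+2\alpha\pi_2,\\
k\mu\pi_0&=C_3+\alpha\pi_1+(k-1)\mu r_1\pi_1,\\
k\mu&=2C_2+3C_3+(\mu+\alpha)\pi_1+2\alpha\pi_2+2\mu\bar r_3\pi_2 .
\end{aligned}
$$

By (3) and the first of these,

$$
\pi_2\ge u:=\frac{C_3}{(k-2)\mu},
\qquad
\pi_1\ge v:=\frac{C_2+C_3+2\alpha u}{(k-1)\mu},
$$

with equality in both if $\bar r_2\pi_2=0$. The two substitutions of Section 4.2 now give

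$$
2C_2+3C_3+(\mu+\alpha)v+2\alpha u\le k\mu,
\qquad
\frac{C_3+\alpha v}{k\mu}+v+u\le1. \tag{13}
$$

Solved for $C_2$, these are (11) and (12). The first is an equality if $r_2=r_3=1$, and also if $r_1=1$, since then $\pi_2=0$. The second is an equality if $r_1=0$ and $r_2=1$.

A policy with $r_1=1$ has $C_3=0$ and equality in (11), so it maximizes $C_2$. The policy $(0,1,0)$ has $C_2=0$ and equality in (12), so it maximizes $C_3$. As in Claim 2, the families $(r_1,1,1)$ and $(0,1,r_3)$ cover $AV$ and $VZ$, and the constraints define $OAVZ$. Finally, equality at $V$ in the second part of (13) gives

$$
g(V)=\hat C_2\left(\frac{(2k-1)\mu+\alpha}{k(k-1)\mu^2}-\frac{k\mu+\alpha}{k(k-1)\mu^2}\right)=\frac{\hat C_2}{k\mu}>0 .
$$

So $V$ is again the unique achievable point farthest above the TDM line. ∎

## 6 Conclusion

We reproved the capacity theorem of [1] for the switch with one memory per link, with and without exponential cut-off times. Its two bounds are a budget for qubits and a budget for time. The policy $(0,1,1)$ meets both with equality, which is why it sits at the corner of the region. Raising $r_1$ from there traces one side of the upper boundary, and lowering $r_3$ traces the other.
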